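# How Much Can Averaging Improve on Spatial Weights Matrix Selection? A Golden Ratio Threshold for Mildly Misspecified Candidates

Claude

*Autonomous unpublished manuscript*

**Abstract**

Zhang and Yu (2018) show that Mallows type selection and averaging of spatial weights matrices match their respective oracles. This paper asks how far apart the two oracles can be. We study spatial autoregressive models with nonnegative row-normalized weights and independent normal regressors and disturbances, fitted by maximum likelihood over nonnegative values of the spatial parameter. Let $a$ bound the spectral norms of the true and fitted spatial lag matrices. If $a<(\sqrt5-1)/2$ and each candidate's loss per observation is below a fixed small constant, then averaging can at best square the loss per observation, up to a constant factor and a sampling error. For $a\le1/2$, the restriction on the candidates' losses is unnecessary. The constant $(\sqrt5-1)/2$ is exact. For every spatial parameter above it, we construct a true matrix and two arbitrarily close candidates, each with loss of order $n$, whose Mallows average has bounded loss. For a $d$-dimensional family of group networks and $a\le1/2$, the best list of $S$ doubly stochastic candidates has worst-case averaging loss of order $nS^{-4/d}$ when $S$ grows slowly enough. Above the threshold, a fixed finite list can give bounded loss on an open subset of such a family.

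JEL classification: C13; C21; C52

Keywords: Lower Bound, Misspecification, Model Averaging, Model Selection, Spatial Autoregressive

## 1 Introduction

The spatial autoregressive (SAR) model of Cliff and Ord (1973) describes interaction among units through a weights matrix, and its standard estimation theory takes that matrix as known (Lee, 2004). A researcher usually has several candidates, all of which may be wrong. Zhang and Yu (2018) fit each candidate by maximum likelihood and use a Mallows type criterion either to select one fitted mean or to average the fitted means. They prove that the first procedure asymptotically matches the best candidate and that the second matches the best convex combination. Yang et al. (2022) and Miao et al. (2025) extend these results to matrix exponential and multivariate models. None of these optimality results tells us how good the best convex combination is. This paper bounds its advantage over the best candidate.

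The answer depends on the strength of the spatial dependence, and it changes at
$$g=(\sqrt5-1)/2\approx0.618.$$
We work with nonnegative row-normalized matrices, nonnegative spatial parameters, and independent normal regressors and disturbances. Suppose that the true and fitted spatial lag matrices have spectral norm at most $a$. For $S$ candidates, we prove
$$\frac{\text{loss of any average}}{n}\ \ge\ c\left(\frac{\text{loss of the best candidate}}{n}\right)^2-O_p\left(\frac{\log 2S}{n}\right)$$
when $a\le1/2$. The same bound holds for every $a<g$ if the candidates are mildly misspecified, meaning that their losses per observation are below a fixed small constant. It holds for every $a<1$ if the candidates are symmetric. In these cases, a subexponential number of candidates cannot be averaged into a consistent estimator of the mean unless the best of them is already consistent.

Above $g$ the bound fails, even for two candidates that are arbitrarily close to the truth. Their specification errors can cancel exactly, and the criterion of Zhang and Yu finds the cancellation. We also show that the exponent two in the bound is sharp, and that exact cancellation can persist over an open set within a family of true networks.

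Our question differs from the one answered by oracle inequalities for aggregation (Bellec, 2018; Peng, 2026), which measure the cost of estimating the averaging weights. The closest earlier work compares the selection and averaging oracles in linear regression. Peng and Yang (2022) and G. Cui and Yang (2026) treat nested least squares models. B. Cui and Yang (2026) treat non-nested models and characterize when averaging improves the order of the risk, under conditions that keep the squared bias within a multiple of the variance. In our problem the bias dominates, and the fitted means are not orthogonal projections. Marsden et al. (2021) give a prediction problem in which a mixture of two members of a misspecified family has zero loss. Here the components of the average cannot be chosen freely, since each is fixed by its own likelihood equations, and this constraint produces the threshold. Debarsy and LeSage (2022) combine weights matrices before fitting, which gives a different class of estimators. We know of no earlier lower bound for the SAR averaging oracle in terms of the selection oracle.

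Section 2 sets out the model. Section 3 gives the lower bound, and Section 4 gives the example above the threshold. Section 5 studies how many candidates are needed. Section 6 concludes, and the Appendices contain the proofs.

## 2 Model and Estimation

The data satisfy
$$y=\rho Wy+\mathbf 1\beta_0+Z\beta+\epsilon, \tag{1}$$
where $y$ is $n\times1$, $\mathbf 1$ is a vector of ones and $Z$ is $n\times p$. The target is $\mu=E(y\mid Z)$. Put $X=(\mathbf 1,Z)$ and $P=X(X^TX)^{-1}X^T$. The candidates are $W_1,\dots,W_S$, and they need not include $W$.

Fix $\bar\rho<1$. Under candidate $s$, the estimator $\hat\rho_s$ maximizes the concentrated log likelihood
$$\hat q_s(r)=n^{-1}\log\det(I-rW_s)-\log\|(I-P)(I-rW_s)y\| \tag{2}$$
over $r\in[0,\bar\rho]$. Regressing $(I-\hat\rho_sW_s)y$ on $X$ gives the slope estimator $\hat\beta_s$. The fitted mean is
$$\hat\mu_s=\widetilde P_sy,\qquad \widetilde P_s=(I-\hat\rho_sW_s)^{-1}P(I-\hat\rho_sW_s).$$
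For $w$ in the unit simplex $\mathcal H$, let $\hat\mu(w)=\sum_sw_s\hat\mu_s$. The losses are
$$L_s=\|\hat\mu_s-\mu\|^2,\qquad L(w)=\|\hat\mu(w)-\mu\|^2.$$
The weight vector $\hat w$ of Zhang and Yu minimizes
$$\hat C(w)=\|\hat\mu(w)-y\|^2+2\sum_sw_sh_s,\qquad h_s=\operatorname{trace}(\widetilde P_s\hat\Omega)+\frac{\partial\hat\rho_s}{\partial y^T}\hat\Omega\frac{\partial\widetilde P_s}{\partial\hat\rho_s}y \tag{3}$$
over $\mathcal H$. Here $\hat\Omega$ estimates the variance matrix of $y$, and $\partial\hat\rho_s/\partial y$ is taken to be zero when $\hat\rho_s$ is an endpoint.

For $n\times n$ matrices, $\|N\|$ denotes the spectral norm, and
$$\tau(N)=n^{-1}\operatorname{trace}(N),\qquad \langle N,N'\rangle=\tau(N^TN'),\qquad |N|_\tau^2=\langle N,N\rangle .$$
Write $B=I-\rho W$ and $R=B^{-1}$. For a candidate $s$ and a value $r$, define
$$B_s=I-rW_s,\quad R_s=B_s^{-1},\quad T=B_sR,\quad t=\tau(T),\quad K=T-tI,\quad \Delta=tR_s-R. \tag{4}$$
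Under the assumptions below, the fitted slope at $r$ is close to $t\beta$. Thus $t$ is the factor by which the candidate distorts the slope, and $\Delta$ is its error in the matrix of marginal effects per unit of $\beta$. The sample counterpart of $t$ is $\hat t_s=\beta^T\hat\beta_s/\|\beta\|^2$.

Limits are taken as $n\to\infty$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $S$.

## 3 A Lower Bound for Model Averaging

**Assumption 1** *The entries of $Z$ and $\epsilon/\sigma$ are independent standard normal variables. The quantities $p$, $\beta_0$, $\beta\ne0$, $\sigma>0$ and $\rho\in(0,\bar\rho]$ are fixed.*

**Assumption 2** *The matrices $W,W_1,\dots,W_S$ are nonstochastic and nonnegative, with zero diagonals and unit row sums. Also, $\log 2S=o(n)$.*

Assumption 1 describes the regressors and disturbances in the main Monte Carlo design of Zhang and Yu. It is stronger than the fixed-regressor setting of their theory, and we use it to replace sample moments by traces. Assumption 2 permits directed networks of any density, which may change with $n$. We do not assume that $\hat\rho_s$ has a limit.

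For $0<a<g$, define
$$t(a)=\frac{2a}{2a+(1+a)(1-a-a^2)}<1 .$$

**Theorem 1** *Let Assumptions 1–2 hold, and let $a<1$ be a constant with $\|\rho W\|\le a$. Let $\mathcal S$ be a possibly data-dependent set of candidates such that $\|\hat\rho_sW_s\|\le a$ for all $s\in\mathcal S$. Suppose that one of the following conditions holds:*

*(i) $a\le1/2$;*

*(ii) $a<g$, and $\hat t_s\ge t_0$ for all $s\in\mathcal S$, where $t_0>t(a)$ is a constant;*

*(iii) $a<g$, and $L_s\le c_an\|\beta\|^2$ for all $s\in\mathcal S$, where $c_a=\{1-t(a)\}^2/\{4(1+a)^4\}$;*

*(iv) $W_s$ is symmetric for all $s\in\mathcal S$.*

*Then there is $c>0$ such that, uniformly over the $w\in\mathcal H$ supported on $\mathcal S$,*
$$L(w)\ \ge\ \frac cn\Big(\sum_sw_sL_s\Big)^2-O_p(\log 2S). \tag{5}$$

Since (5) is uniform in $w$, it covers every rule for choosing convex weights, including the infeasible rule that knows $\mu$. Doubly stochastic matrices have spectral norm one, so for them one may take $a=\bar\rho$. If all the matrices are doubly stochastic and $\bar\rho\le1/2$, then (5) holds on the whole simplex without further conditions. Condition (ii) allows candidates with large losses, provided that they do not shrink the slope too much. For example, $t(0.55)\approx0.83$.

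For population least squares fits $\mu_s$, an inequality like (5) is elementary. Orthogonality gives
$$\sum_sw_s\|\mu-\mu_s\|^2=\mu^T\Big(\mu-\sum_sw_s\mu_s\Big),$$
and the Cauchy–Schwarz inequality does the rest. Maximum likelihood fits of SAR models lack this orthogonality. We therefore use the likelihood equations to construct another direction in which all candidates err with the same sign.

The number $g$ enters as follows. The map $z\mapsto1/(1-z)$ sends the disc $|z|\le a$ to a disc of radius $a/(1-a^2)$. Our construction requires this radius to be smaller than the average own-unit multiplier $\tau(R_s)$. The multiplier is at least one, and the radius equals one at $a=g$. Lemma 1 in Appendix A.1 makes this comparison rigorous for matrices that need not be normal or commute.

## 4 Exact Cancellation above the Threshold

Divide the sample into groups of fixed size $2m$, with $m\ge3$. Each group consists of two rings of $m$ units, labelled by $\mathbb Z_2\times\mathbb Z_m$. Let $\mathcal A$ be the set of real block diagonal matrices with identical blocks whose entries depend only on the difference of the labels. Let $\mathcal C\subset\mathcal A$ consist of the matrices with zero diagonal, unit row sums and positive weights between distinct members of a group. The matrices in $\mathcal C$ are doubly stochastic, and $\mathcal C$ is a relatively open convex set of dimension
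$$d=2m-2 .$$
We identify each matrix with its block, so that it is fixed as the number of groups grows.

**Assumption 3** $\|\hat\Omega\|=O_p(1)$.

Zhang and Yu also impose this condition. It holds when $\hat\Omega$ is the fitted variance matrix of any candidate in $\mathcal C$.

**Theorem 2** *Let Assumptions 1 and 3 hold with $g<\rho<\bar\rho$. There are $m$ and $W,W_1,W_2\in\mathcal C$, not depending on $\beta_0$, $\beta$ or $\sigma$, and a constant $\ell>0$, such that*
$$\frac{L_s}{n\|\beta\|^2}\to_p\ell\quad(s=1,2),\qquad L\big(\tfrac12,\tfrac12\big)=O_p(1),\qquad L(\hat w)=O_p(1). \tag{6}$$
*The matrices can be chosen so that $\ell$ and $\|W_s-W\|$ are arbitrarily small and the probability limits of $(\hat\rho_s,\hat t_s)$ are arbitrarily close to $(\rho,1)$.*

Both candidates are inconsistent for $\mu$. Nevertheless, their Mallows average has bounded loss, as a correctly specified model would. The optimality theorem of Zhang and Yu assumes a diverging oracle risk, so we prove the last part of (6) directly.

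Theorem 2 shows that $g$ cannot be replaced by a larger number in condition (ii) or (iii) of Theorem 1. This remains true however close to one we take $t_0<1$, and however small we take $c_a>0$. The construction is explicit. At $\rho=0.8$, the largest value in the simulations of Zhang and Yu, groups of 24 units suffice.

## 5 The Number of Candidate Matrices

Suppose now that the researcher knows only that $W$ lies in a set $\mathcal O$, and may design the candidate list accordingly. Throughout this section, $\mathcal O$ denotes a nonempty relatively open set whose closure lies in $\mathcal C$.

**Theorem 3** *Let Assumptions 1–3 hold with $\rho<\bar\rho$.*

*(a) Suppose that $\bar\rho\le1/2$ and $S^{4/d}\log 2S=o(n)$. For every $\mathcal O$ there is $c>0$ with the following property. Given any lists of $S$ doubly stochastic $n\times n$ candidates, not necessarily in $\mathcal C$, there is a sequence of true matrices in $\mathcal O$ for which, with probability tending to one,*
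$$\min_sL_s\ge cnS^{-2/d}\qquad\text{and}\qquad\inf_{w\in\mathcal H}L(w)\ge cnS^{-4/d}. \tag{7}$$
*For $1/2<\bar\rho<g$, the same conclusion holds after discarding the candidates with $\hat t_s<t_0$, for any constant $t_0>t(\bar\rho)$.*

*(b) For every $\mathcal O$ and all sufficiently large $S$, there is a list of at most $S$ matrices in $\mathcal C$ such that, uniformly over $W\in\mathcal O$,*
$$\min_sL_s=O_p(1+nS^{-2/d})\qquad\text{and}\qquad L(\hat w)=O_p(1+nS^{-4/d}). \tag{8}$$

*(c) Suppose that $\rho>g$. There are $m$, a set $\mathcal O$ and a fixed list of at most $4m$ matrices in $\mathcal C$ such that, for every $W\in\mathcal O$, the ratio $\min_sL_s/n$ has a positive probability limit and $L(\hat w)=O_p(1)$. The set and the list may depend on $\rho$ and $\|\beta\|/\sigma$.*

Under the conditions of part (a), averaging doubles the exponent of approximation that selection achieves, and no choice of list or convex weights does better. In particular, the square in (5) cannot be replaced by a smaller power. This resembles the saturation of positive linear operators in approximation theory (Korovkin, 1960).

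Part (c) shows that the cancellation in Theorem 2 is not confined to isolated true matrices. The weights adjust as $W$ moves in any of the $d$ directions of the family, and the approximation error remains zero.

## 6 Conclusion

Under Assumptions 1–2, averaging mildly misspecified maximum likelihood fits can at best square the error of selection when the spatial lag matrices have norm bounded by some $a<(\sqrt5-1)/2$. Above this value there are directed networks for which averaging removes the specification error entirely. The criterion of Zhang and Yu attains both kinds of gain in the group design.

For unrestricted candidates, we have proved the lower bound for $a\le1/2$ and disproved it for $a>g$. We have not determined whether it holds for $1/2<a<g$ when the list contains nonsymmetric candidates and some fitted slopes are strongly attenuated. The case $a=g$ is also open.

## Appendices

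### A.1 A Matrix Inequality

For $t>0$, define
$$\Gamma(a,t)=\frac a{1-a^2}\left\{1+\frac{2\max(1-t,0)}{(1+a)t}\right\}.$$
If $a<g$, then $\Gamma(a,t)<1$ exactly when $t>t(a)$.

**Lemma 1** *Let $A$ and $A'$ be real $n\times n$ matrices of spectral norm at most $a\in(0,g]$. Let $t>0$ satisfy $\Gamma(a,t)\le1$. Put $R=(I-A)^{-1}$, $T=(I-A')R$ and $K=T-tI$. Then*
$$\big\langle K^2T^{-1},\,R-(1-a^2)^{-1}I\big\rangle\le\Gamma(a,t)\,|K|_\tau^2 . \tag{A.1}$$

*Proof. Step 1: two nonnegative quantities.* For real $v\ne0$, the vectors $(I-A)v$ and $(I-A')v$ each make an angle of at most $\arcsin a<\pi/4$ with $v$. Their inner product is therefore positive, so $T+T^T$ is positive definite.

Let $Q=T^{-1}T^T$. If $Qv=\lambda v$ for a complex $v\ne0$, then $\overline{v^*Tv}=\lambda v^*Tv$ and $v^*Tv\neq0$. Hence all eigenvalues of $Q$ have modulus one. Together with Schur's inequality, this gives
$$u:=1-\tau(Q)\ge0,\qquad e:=|Q|_\tau^2-1\ge0 .$$

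Let $J=T-I$ and $F=KT^{-1}=I-tT^{-1}$. The matrices $J$, $F$ and $K$ commute, and $K=F+FJ$. We need two identities:
$$\langle F,K\rangle-\tau(FK)=\tau\{F(T^T-T)\}=tu, \tag{A.2}$$
$$|FJ^T|_\tau^2-|FJ|_\tau^2=\tau\{F^TF(T^TT-TT^T)\}=t^2e. \tag{A.3}$$
For (A.3), expand $F^TF=I-tT^{-1}-tT^{-T}+t^2T^{-T}T^{-1}$. The first three terms contribute zero by cyclicity of the trace, and the fourth contributes $t^2\{\tau(QQ^T)-1\}$.

*Step 2: the norm constraints.* Put $V=\{(1-a^2)R-I\}/a=(A-a^2I)R/a$. Since
$$a^2\|(I-A)v\|^2-\|(A-a^2I)v\|^2=(1-a^2)(a^2\|v\|^2-\|Av\|^2)\ge0,$$
we have $\|V\|\le1$. Define $V'$ from $A'$ in the same way, so that $\|V'\|\le1$. The relation $(I+aV')T=I+aV$ gives $V'T=V-J/a$.

Set
$$\alpha=\frac1{1+a},\qquad x=\frac{1-a-a^2}a\ge0,\qquad \gamma=\frac{\alpha^2}a+\alpha-1=\alpha^2x+2\alpha-1>0,$$
and let $Y=\alpha V+(1-\alpha)V'T=V-\alpha J$. In the positive semidefinite order,
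$$
\begin{aligned}
Y^TY&=\alpha V^TV+(1-\alpha)(V'T)^T(V'T)-(\alpha^2/a)J^TJ\\
&\preceq\alpha I+(1-\alpha)T^TT-(\alpha^2/a)J^TJ\\
&=I+(1-\alpha)(J+J^T)-\gamma J^TJ .
\end{aligned}
$$
Using this bound and (A.3), we obtain
$$
\begin{aligned}
2\langle KF,Y\rangle&=2\langle K,YF^T\rangle\le|K|_\tau^2+\tau(FY^TYF^T)\\
&\le|K|_\tau^2+|F|_\tau^2+2(1-\alpha)\langle F,FJ\rangle-\gamma|FJ|_\tau^2-\gamma t^2e .
\end{aligned}
$$
Next, $K=J+(1-t)I$ and (A.2) give
$$
\begin{aligned}
\langle KF,J\rangle&=\langle FJ,K\rangle+(1-t)\{\langle F,K\rangle-\tau(FK)\}\\
&=\langle F,FJ\rangle+|FJ|_\tau^2+(1-t)tu .
\end{aligned}
$$
Combine these two displays through $V=Y+\alpha J$. Since $|K|_\tau^2=|F+FJ|_\tau^2$ and $1+\gamma-2\alpha=\alpha^2x$, the result is
$$\langle KF,V\rangle\le|K|_\tau^2-\tfrac12\alpha^2x|FJ|_\tau^2-\tfrac12\gamma t^2e+\alpha(1-t)tu . \tag{A.4}$$
The left side of (A.1) equals $a\langle KF,V\rangle/(1-a^2)$. Thus (A.4) proves the lemma when $t\ge1$.

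*Step 3: the case $t<1$.* From $TQ=T^T$ we have $t(I-Q)=KQ-K^T$. Take traces and note that $|Q-I|_\tau^2=e+2u$. Then
$$tu=\tau\{K(Q-I)\}\le|K|_\tau^2/t+t(e+2u)/4,$$
so $tu\le2|K|_\tau^2/t+te/2$. Substitution in (A.4) yields
$$\langle KF,V\rangle\le\{1+2\alpha(1-t)/t\}|K|_\tau^2-\tfrac12t^2e\{\gamma-\alpha(1-t)/t\}.$$

The condition $\Gamma(a,t)\le1$ says that $\alpha(1-t)/t\le x/2$. It therefore suffices to check that
$$\gamma-x/2=(\alpha^2-\tfrac12)x+2\alpha-1\ge0 .$$
This is clear if $\alpha^2\ge1/2$. Otherwise $a>\sqrt2-1$, so $x<1$. Since $\alpha\ge1/(1+g)=g$, the expression is then at least $g^2+2g-3/2=g-1/2>0$. ∎

### A.2 Proof of Theorem 1

Adding a constant to $y$ leaves $\hat\rho_s$ and $\hat\beta_s$ unchanged and shifts $\hat\mu_s$ by that constant. We may therefore set $\beta_0=0$. Write
$$\kappa=1+\|\beta\|^2/\sigma^2,\qquad \delta_n=\{n^{-1}\log 2S\}^{1/2}.$$

*Step 1: deterministic facts.* Consider any $r\ge0$ with $\|rW_s\|\le a$. Row-normalized matrices have norm at least one, so $r\le a$ and $\rho\le a$. The Neumann series show that $R$ and $R_s$ are nonnegative, with diagonal entries at least one.

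For $i\ne j$, we have $R_{ij}=\rho\sum_kW_{ik}R_{kj}\le\rho\max_kR_{kj}$. The maximum must therefore occur at $k=j$, which gives $R_{ij}\le\rho R_{jj}$. As $W_s$ has zero diagonal, $(rW_sR)_{jj}\le r\rho R_{jj}$. Hence
$$\tau(R_s)\ge1,\qquad 1-a^2\le t\le\|T\|\le\frac{1+a}{1-a}. \tag{A.5}$$

The definitions in (4) also give $K=-B_s\Delta$ and $KB=(1-t)I+t\rho W-rW_s$. Separating the diagonal and off-diagonal parts of $KB$, we get
$$|K|_\tau\ge(1-a)|\Delta|_\tau,\qquad (1-t)^2+|t\rho W-rW_s|_\tau^2\le(1+a)^4|\Delta|_\tau^2 . \tag{A.6}$$

*Step 2: sample moments.* Let $\xi_0,\dots,\xi_{p+1}$ be the columns of $(\mathbf 1,Z,\epsilon/\sigma)$. Let $N_s(\theta)$, $0\le\theta\le a$, be nonstochastic continuously differentiable matrices that, together with their derivatives, are uniformly bounded in spectral norm. Then
$$\max_s\sup_\theta n^{-1}\big|\xi_j^TN_s(\theta)\xi_k-E\,\xi_j^TN_s(\theta)\xi_k\big|=O_p(\delta_n). \tag{A.7}$$
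To see this, fix $\theta$. By the normal tail bound and the Hanson–Wright inequality (Rudelson and Vershynin, 2013), each normalized deviation exceeds $v$ with probability at most $2\exp\{-cn\min(v,v^2)\}$. Its maximum over $s$ thus has expectation $O(\delta_n)$. The same holds for its derivative in $\theta$. Now use $\sup|f|\le|f(0)|+\int_0^a|f'|$ and Markov's inequality.

The expectation in (A.7) is zero for $j\ne k$ and is $n\tau\{N_s(\theta)\}$ for $j=k\ge1$. We apply (A.7) with $\theta=r\|W_s\|$ and then evaluate (4) at $r=\hat\rho_s$. All the remainders below are uniform over $s\in\mathcal S$.

Since $B_sy=T(Z\beta+\epsilon)$ and $X^TX/n=I+O_p(n^{-1/2})$, the fitted intercept is $O_p(\delta_n)$ and $\hat\beta_s=t\beta+O_p(\delta_n)$. Therefore
$$
\begin{gathered}
\hat t_s=t+O_p(\delta_n),\qquad \|\hat\mu_s-\mu-\Delta Z\beta\|=O_p(\sqrt n\,\delta_n),\\
L_s/n=\|\beta\|^2|\Delta|_\tau^2+O_p(\delta_n).
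\end{gathered} \tag{A.8}
$$
In the same way,
$$
\begin{aligned}
n^{-1}\|(I-P)B_sy\|^2&=\sigma^2(t^2+\kappa|K|_\tau^2)+O_p(\delta_n),\\
n^{-1}y^T(I-P)B_sy&=\sigma^2\{t\tau(R)+\kappa\langle K,R\rangle\}+O_p(\delta_n).
\end{aligned}
$$

Differentiating (2) gives
$$r\hat q_s'(r)=-\tau(R_s)+\frac{y^T(I-P)B_sy}{\|(I-P)B_sy\|^2}.$$
This is nonnegative at any maximizer over $[0,\bar\rho]$, including an endpoint. Consequently, at $r=\hat\rho_s$,
$$\Psi:=t\tau(\Delta)+\kappa\{\tau(R_s)|K|_\tau^2-\langle K,R\rangle\}\le O_p(\delta_n). \tag{A.9}$$

*Step 3: a common direction of error.* We show that there is a nonstochastic matrix $\Theta$, of bounded spectral norm and not depending on $s$, such that
$$\langle\Delta,\Theta\rangle\ge c|\Delta|_\tau^2-O_p(\delta_n). \tag{A.10}$$

In cases (i)–(iii), $\Gamma(a,t)\le1-c$ for all $s\in\mathcal S$ with probability tending to one. In case (i) we may take $a=1/2$, and (A.5) gives $\Gamma(a,t)\le\Gamma(1/2,3/4)=26/27$. In case (ii) the claim follows from (A.8). In case (iii), (A.6) and (A.8) give $|1-t|\le\{1-t(a)\}/2+o_p(1)$.

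Let $R^\circ=R-(1-a^2)^{-1}I$. We have $\tau(K)=0$ and
$$K=K^2T^{-1}+tKT^{-1}=K^2T^{-1}-tB\Delta .$$
It follows that
$$\langle K,R\rangle=\langle K^2T^{-1},R^\circ\rangle-t\langle\Delta,B^TR^\circ\rangle .$$
Take $\Theta=-I-\kappa B^TR^\circ$. By Lemma 1 and (A.5),
$$t\langle\Delta,\Theta\rangle+\Psi=\kappa\{\tau(R_s)|K|_\tau^2-\langle K^2T^{-1},R^\circ\rangle\}\ge\kappa\{1-\Gamma(a,t)\}|K|_\tau^2 .$$
Together with (A.5), (A.6) and (A.9), this proves (A.10).

In case (iv), put $N=tR_s$ and $H=(R+R^T)/2=R^T(B+B^T)R/2$. Both matrices are symmetric and positive definite, with eigenvalues bounded away from zero and infinity. By symmetry, $\tau(N^{-1}H)=\tau(N^{-1}R)=1$. Hence
$$\langle\Delta,H^{-1}\rangle=\tau(H^{-1}N)-1=|N^{-1/2}(N-H)H^{-1/2}|_\tau^2\ge c|N-H|_\tau^2 .$$
Also, $\langle\Delta,H-R\rangle=|H-R|_\tau^2$ and $|\Delta|_\tau^2=|N-H|_\tau^2+|H-R|_\tau^2$. Thus (A.10) holds with $\Theta=H^{-1}+H-R$.

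*Step 4: averaging.* By (A.7), (A.8) and (A.10),
$$n^{-1}(\Theta Z\beta)^T(\hat\mu_s-\mu)=\|\beta\|^2\langle\Delta,\Theta\rangle+O_p(\delta_n)\ge cL_s/n-O_p(\delta_n).$$
Multiply by $w_s$ and sum over $s$. Since $\|\Theta Z\beta\|\le C\sqrt n$ with probability tending to one, the Cauchy–Schwarz inequality gives
$$\sum_sw_sL_s/n\le C\{L(w)/n\}^{1/2}+O_p(\delta_n)$$
uniformly in $w$. Squaring proves (5). ∎

### A.3 Estimation in the Group Design

The set $\mathcal A$ is a commutative algebra of dimension $2m$. It contains the transposes of its members, and their inverses when these exist. Each member has a constant diagonal and constant row sums. We now regard $\Psi$, defined in (A.9), as a deterministic function of $r$.

**Lemma 2** *Let Assumptions 1 and 3 hold, and let $W$ and all candidates belong to $\mathcal C$. The following statements hold uniformly over such matrices.*

*(a) The equation $\Psi=0$ has at most one root $r\in(0,\bar\rho)$. A root extends smoothly to nearby $(W,W_s)$. If a root exists and (4) is evaluated at it, then*
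$$(\hat\rho_s,\hat t_s)=(r,t)+O_p(n^{-1/2}),\qquad\|\hat\mu_s-\mu-\Delta Z\beta\|=O_p(1),\qquad L_s/n\to_p\|\beta\|^2|\Delta|_\tau^2 .$$

*(b) $L(\hat w)^{1/2}\le\inf_{w\in\mathcal H}L(w)^{1/2}+O_p(1)$.*

*Proof.* Every matrix to which (A.7) was applied in Step 2 of Appendix A.2 now lies in a bounded subset of $\mathcal A$. Expanding in a fixed basis of $\mathcal A$, we may replace $\delta_n$ there by $n^{-1/2}$, uniformly in $r$, $W$ and $W_s$.

(a) Put
$$f(r)=\det(B_s)^{1/n},\qquad \phi(r)=(t^2+\kappa|K|_\tau^2)^{1/2},\qquad \psi=f'\phi-f\phi' .$$
Since $r\,dT/dr=T-R$, differentiation gives $r\psi=-f\Psi/\phi$.

The matrix $G=W_sR_s$ is nonnegative, so $\tau(G^2)\ge n^{-1}\sum_iG_{ii}^2\ge\tau(G)^2$. Therefore $f''/f=\tau(G)^2-\tau(G^2)\le0$. This trace inequality is classical (Loewy and London, 1978), and its connection with single-peaked SAR likelihoods is due to Hillier and Martellosio (2018).

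Next, $\phi(r)$ is a Euclidean norm of $R-rW_sR$. The matrices $R$ and $W_sR$ are linearly independent for all $W$ and $W_s$ in the closure of $\mathcal C$. By compactness, $\phi''\ge c$, and so
$$\psi'=f''\phi-f\phi''\le-c\quad\text{on }[0,\bar\rho].$$
This proves uniqueness. The implicit function theorem gives the smooth extension.

Define $\hat\psi$ by replacing $\phi$ with $\hat\phi(r)=\|(I-P)B_sy\|/(\sigma\sqrt n)$. The coefficients of the quadratics $\hat\phi^2$ and $\phi^2$ differ by $O_p(n^{-1/2})$. Hence $\hat\psi-\psi$ and its derivative are uniformly $O_p(n^{-1/2})$. As $\hat\psi$ has the sign of $\hat q_s'$, we obtain $\hat\rho_s-r=O_p(n^{-1/2})$. The other claims follow from (A.8).

(b) The coefficients of $\hat\phi^2$ have the form $y^TNy/n$ with $\|N\|\le C$ and $N$ not depending on $y$. Their gradients in $y$ thus have norm $O_p(n^{-1/2})$. At an interior maximizer, implicit differentiation of $\hat\psi=0$ gives $\|\partial\hat\rho_s/\partial y\|=O_p(n^{-1/2})$. Moreover, $\widetilde P_s$ has rank $p+1$, and both $\widetilde P_s$ and its derivative in $\hat\rho_s$ have bounded norm. Hence $\max_s|h_s|=O_p(1)$ in (3).

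Let $\mathcal V$ be the span of the columns of all matrices $NX$ with $N\in\mathcal A$. This space depends only on $Z$, has dimension at most $2m(p+1)$, and contains $\mu$ and every $\hat\mu_s$. Let $v$ be the projection of $y-\mu=R\epsilon$ on $\mathcal V$. Conditioning on $Z$ shows that $\|v\|=O_p(1)$. Up to a term that does not depend on $w$,
$$\hat C(w)=\|\hat\mu(w)-\mu-v\|^2+2\sum_sw_sh_s .$$
The claim follows from $\hat C(\hat w)\le\hat C(w)$ and the triangle inequality. ∎

### A.4 Proof of Theorem 2

*Step 1: candidates with a prescribed error.* Fix $W\in\mathcal C$. For small $U\in\mathcal A$, put
$$D=(I+U)^{-1}-I,\qquad t_U=1/\tau\{(I+D)B\}.$$
The matrix $I-t_U(I+D)B$ has zero diagonal and tends to $\rho W$ as $U\to0$. It can therefore be written as $r_UW_U$, with $W_U\in\mathcal C$ and $r_U\in(0,\bar\rho)$. Define
$$\Phi_1(U)=\tau(D),\qquad\Phi_2(U)=\tau(RU)+\kappa\{\tau(R+RU)|D|_\tau^2-\langle D,R\rangle\}. \tag{A.11}$$

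For the candidate $W_U$ at $r=r_U$, we have $T=t_U(I+D)$. If $\Phi_1(U)=0$, then
$$t=t_U,\qquad K=t_UD,\qquad \Delta=RU,\qquad \Psi=t_U\Phi_2(U).$$
Thus, whenever $\Phi_1(U)=\Phi_2(U)=0$, Lemma 2(a) applies to $W_U$ with $\Delta=RU$. It remains to solve these two equations for both $U$ and $-U$.

*Step 2: the true matrix.* The characters of $\mathbb Z_2\times\mathbb Z_m$, indexed by $(j,k)$, unitarily diagonalize the blocks of all members of $\mathcal A$. Any assignment of eigenvalues that is conjugated by $k\mapsto-k$ defines a member of $\mathcal A$.

Let $\Pi$ link each unit to the next unit on its own ring. Let $\overline W$ give equal weight to all other members of the group. For $0\le\lambda\le1$, consider
$$W(\lambda)=(1-\lambda)\Pi+\lambda\overline W,$$
which lies in $\mathcal C$ when $\lambda>0$. For $0<k<m/2$, the corresponding matrix $R$ has the same eigenvalue at $(0,k)$ and $(1,k)$, namely
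$$z=\Big[1-\rho\Big\{(1-\lambda)e^{2\pi ik/m}-\frac{\lambda}{2m-1}\Big\}\Big]^{-1}.$$
Put $\omega(\lambda)=\operatorname{Im}z/\tau(R)$. Then $\omega(1)=0$ and
$$\omega(0)=(1-\rho^m)\operatorname{Im}\frac1{1-\rho e^{2\pi ik/m}} .$$
The maximum of $\operatorname{Im}(1-\rho e^{i\theta})^{-1}$ over $\theta\in(0,\pi)$ is $\rho/(1-\rho^2)$. This exceeds one because $\rho>g$. We can therefore fix $m$ and $k$ with $\omega(0)>1$. For instance, $\rho=0.8$, $m=12$ and $k=1$ give $\omega(0)\approx1.46$.

Let $\lambda_0\in(0,1)$ be the smallest solution of $\omega(\lambda)=1$. Take $W=W(\lambda)$ with $\lambda$ slightly below $\lambda_0$, so that $\omega=\omega(\lambda)$ is slightly above one.

*Step 3: the two candidates.* For complex $\zeta$, let $U(\zeta)\in\mathcal A$ have eigenvalue $\zeta$ at $(0,k)$, eigenvalue $-\zeta$ at $(1,k)$, the conjugate values at $(0,-k)$ and $(1,-k)$, and zero elsewhere. The opposite signs give
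$$\tau\{U(\zeta)\}=\tau\{RU(\zeta)\}=\langle U(\zeta),R\rangle=0 . \tag{A.12}$$
Choose
$$\eta=\frac{\omega-\omega^{-1}}2>0,\qquad \zeta^2=\frac{i\eta}{1+i\eta}.$$
For either choice $U=\pm U(\zeta)$, the eigenvalues of $D$ at $(0,k)$ and $(1,k)$ are $-\zeta/(1+\zeta)$ and $\zeta/(1-\zeta)$, in some order. Their sum is $2\zeta^2/(1-\zeta^2)=2i\eta$. The sum of their squared moduli is
$$\frac{2|\zeta|^2(1+|\zeta|^2)}{|1-\zeta^2|^2}=2\eta\big(\eta+\sqrt{1+\eta^2}\big)=2\eta\omega .$$
Including the conjugate eigenvalues, we obtain
$$\tau(D)=0,\qquad|D|_\tau^2=\frac{2\eta\omega}m,\qquad\langle D,R\rangle=\frac{2\eta\operatorname{Im}z}m .$$
By (A.12) and the definition of $\omega$, both functions in (A.11) vanish, for every $\kappa$.

As $\lambda\uparrow\lambda_0$, we have $U(\zeta)\to0$ and $W\to W(\lambda_0)\in\mathcal C$. Hence Step 1 applies for $\lambda$ close enough to $\lambda_0$, and $(W_U-W,r_U,t_U)\to(0,\rho,1)$. Take $W_1=W_{U(\zeta)}$ and $W_2=W_{-U(\zeta)}$. Their errors are $\Delta=\pm RU(\zeta)$, which are nonzero and sum to zero. Lemma 2 now gives (6) with $\ell=|RU(\zeta)|_\tau^2$, and $\ell\to0$ as $\lambda\uparrow\lambda_0$. ∎

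### A.5 Proof of Theorem 3

(a) The set $\mathcal O$ contains $S+1$ points whose pairwise distances in $|\cdot|_\tau$ are at least $cS^{-1/d}$. Every $W\in\mathcal C$ satisfies $(2m-1)^{-1/2}\le|W|_\tau\le1$.

For $W,W'\in\mathcal C$ and real $x$, the rows of $W-xW'$ sum to $1-x$. Hence $|1-x|\le\sqrt{2m}\,|W-xW'|_\tau$, and so
$$|W-W'|_\tau\le(1+\sqrt{2m})|W-xW'|_\tau .$$
The lines spanned by the $S+1$ points therefore make pairwise angles of at least $2c_1S^{-1/d}$, for some $c_1>0$. The line spanned by a candidate can make an angle smaller than $c_1S^{-1/d}$ with at most one of them. Thus one of the points, say $W$, makes an angle of at least $c_1S^{-1/d}$ with every candidate's line.

Take this $W$ as the true matrix and set $a=\bar\rho$. By (A.5) and (A.6), $|\Delta|_\tau\ge cS^{-1/d}$ for every $s$ and $r$. The growth condition on $S$ says that $\delta_n=o(S^{-2/d})$, so (A.8) gives the first part of (7). Theorem 1(i), or Theorem 1(ii) when $\bar\rho>1/2$, gives the second part.

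(b) When $W_s=W$ and $r=\rho$, we have $\Psi=0$ and $\Delta=0$. By Lemma 2(a) and compactness, the root exists for all $W_s$ within a fixed distance of any $W$ in the closure of $\mathcal O$. On these neighborhoods, the resulting error $\Delta(W_s)$ has uniformly bounded first and second derivatives in $W_s$.

Cover $\mathcal O$ by the cubes of a grid of mesh $CS^{-1/d}$ in the affine hull of $\mathcal C$, and use their vertices as candidates. For suitable $C$ and all large $S$, there are at most $S$ vertices and they all lie in $\mathcal C$. Any $W\in\mathcal O$ is a convex combination $\sum_sw_sW_s$ of the vertices of its cube. Expand $\Delta(W_s)$ about $W$ at these vertices. The linear terms cancel in the weighted sum, so
$$\|\Delta(W_s)\|=O(S^{-1/d}),\qquad\Big\|\sum_sw_s\Delta(W_s)\Big\|=O(S^{-2/d}).$$
Lemma 2 gives (8).

(c) Fix a matrix $W=W(\lambda)\in\mathcal C$ with $\omega>1$, as in Appendix A.4. Let $\Phi=(\Phi_1,\Phi_2)^T$. Since $D=-U+U^2+O(\|U\|^3)$, we can write $\Phi(U)=\Lambda(U)+\Xi(U)+O(\|U\|^3)$, where
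$$\Lambda(U)=\begin{pmatrix}-\tau(U)\\ \langle U,R^T+\kappa R\rangle\end{pmatrix},\qquad \Xi(U)=\begin{pmatrix}\tau(U^2)\\ \kappa\{\tau(R)|U|_\tau^2-\langle U^2,R\rangle\}\end{pmatrix}.$$
The linear map $\Lambda$ has rank two, because $R^T+\kappa R$ has positive off-diagonal entries within groups. The zeros of $\Phi$ in a small neighborhood of the origin therefore form a smooth manifold $\mathcal M\subset\mathcal A$, with tangent space $\ker\Lambda$ at the origin.

We claim that the origin is interior to the convex hull of $\mathcal M$ in $\mathcal A$. If it is not, some nonzero linear functional is nonnegative on $\mathcal M$. This functional vanishes on the tangent space, so it equals $b^T\Lambda$ for some nonzero $b\in\mathbb R^2$.

Take $\zeta^2=e^{i\theta}$ with $\theta$ arbitrary. By (A.12), $U(\zeta)$ is a tangent vector, so $\mathcal M$ contains a curve $U_x=xU(\zeta)+O(x^2)$. Along this curve,
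$$0\le b^T\Lambda(U_x)=-x^2b^T\Xi\{U(\zeta)\}+O(|x|^3).$$
Computing $\Xi\{U(\zeta)\}$ from the eigenvalues, we conclude that
$$b_1\cos\theta+b_2\kappa\{\tau(R)-\operatorname{Re}z\,\cos\theta-\operatorname{Im}z\,\sin\theta\}\le0\quad\text{for all }\theta .$$
At $\theta=\pm\pi/2$, this reads $b_2(1\mp\omega)\le0$. Since $\omega>1$, it forces $b_2=0$. Taking $\theta=0$ and $\theta=\pi$ then gives $b_1=0$. This contradiction proves the claim.

By the theorem of Steinitz (1916), an interior point of the convex hull of a subset of $\mathbb R^k$ is interior to the convex hull of at most $2k$ points of that subset. The origin is thus interior to the convex hull of at most $4m$ points $U_s\in\mathcal M$. We may take them to be nonzero, since an interior point is not a vertex.

Use the matrices $W_{U_s}$ as candidates. Their errors $RU_s$ are nonzero, and the convex hull of these errors contains the origin in its interior. By Lemma 2(a), the errors vary continuously with the true matrix while the candidates stay fixed. Both properties therefore persist on a neighborhood $\mathcal O$ of $W$ in $\mathcal C$. For every true matrix in $\mathcal O$, each error is nonzero and some convex combination of the errors is zero. Lemma 2 completes the proof. ∎

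## References

Bellec, P.C. (2018). Optimal bounds for aggregation of affine estimators. *Annals of Statistics* 46, 30-59.

Cliff, A.D. & J.K. Ord (1973). *Spatial Autocorrelation.* Pion, London.

Cui, B. & Y. Yang (2026). Non-nested least-squares model averaging: oracle improvement and adaptive candidate model construction. arXiv:2611.40981.

Cui, G. & Y. Yang (2026). Model selection and averaging: signal strength, ordering, and oracle risks. arXiv:2611.29189.

Debarsy, N. & J.P. LeSage (2022). Bayesian model averaging for spatial autoregressive models based on convex combinations of different types of connectivity matrices. *Journal of Business & Economic Statistics* 40, 547-558.

Hillier, G. & F. Martellosio (2018). Exact and higher-order properties of the MLE in spatial autoregressive models, with applications to inference. *Journal of Econometrics* 205, 402-422.

Korovkin, P.P. (1960). *Linear Operators and Approximation Theory.* Hindustan Publishing, Delhi.

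Lee, L.F. (2004). Asymptotic distributions of quasi-maximum likelihood estimators for spatial autoregressive models. *Econometrica* 72, 1899-1925.

Loewy, R. & D. London (1978). A note on an inverse problem for nonnegative matrices. *Linear and Multilinear Algebra* 6, 83-90.

Marsden, A., J. Duchi & G. Valiant (2021). On misspecification in prediction problems and robustness via improper learning. arXiv:2101.05234.

Miao, X., F. Fang, X. Zhu & H. Wang (2025). Spatial weights matrix selection and model averaging for multivariate spatial autoregressive models. arXiv:2509.06005.

Peng, J. (2026). Optimal rates for aggregation of affine estimators. arXiv:2609.07166.

Peng, J. & Y. Yang (2022). On improvability of model selection by model averaging. *Journal of Econometrics* 229, 246-262.

Rudelson, M. & R. Vershynin (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18, no. 82.

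Steinitz, E. (1916). Bedingt konvergente Reihen und konvexe Systeme (Schluss). *Journal für die reine und angewandte Mathematik* 146, 1-52.

Yang, Y., O. Doğan & S. Taşpınar (2022). Model selection and model averaging for matrix exponential spatial models. *Econometric Reviews* 41, 827-858.

Zhang, X. & J. Yu (2018). Spatial weights matrix selection and model averaging for spatial autoregressive models. *Journal of Econometrics* 203, 1-18. Descriptions of their assumptions and simulations refer to the working paper of September 27, 2014.
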